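# Coupled dissections for multi-horizon stochastic optimization with application to capacity expansion planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for a multi-horizon stochastic program can be obtained by dissecting its strategic tree, its operational subtree, or both. In existing schemes, adding the operational dissection to the strategic one can only weaken the bound. This paper asks whether the two losses can instead be made to cancel. We let the operational scenarios that a subproblem receives at a node depend on the strategic future of that subproblem. We characterize when this improves the strategic bound and when it is exact.

For single-technology capacity expansion with nonincreasing investment prices, strategic groups of any fixed size, however chosen, can lose a fraction $1/e$ of the optimal value. A coupled dissection with one strategic scenario per subproblem loses nothing if operating costs are sufficiently steep shortage penalties. For general convex operating costs, we determine its exact worst-case ratio from the concentration of the operational savings. The ratio is $(1-e^{-\varepsilon})/\varepsilon$ when capacity matters with probability at most $\varepsilon$.

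## 1. Introduction

Power system planners commit to investments years ahead, while the value of those investments is realized hour by hour. The Multi-Horizon Stochastic Program (MHSP) of Kaut et al. (2014) represents both time scales by attaching operational scenarios to every node of a strategic scenario tree. Realistic instances are often too large to solve, so lower bounds are needed to assess heuristic plans.

Scenario grouping is a standard source of such bounds. It goes back to Birge (1982) and was developed for multistage problems by Maggioni et al. (2016), Maggioni and Pflug (2016), and Sandıkçı and Özaltın (2017). Ryan et al. (2020) optimize the choice of groups, and Maggioni and Spinelli (2026) survey the area.

For MHSPs, Maggioni et al. (2020) studied expected-value and wait-and-see bounds. The closest work to ours is Micheli et al. (2026), who introduced operational, strategic and simultaneous dissections. They prove that the simultaneous bound never exceeds the strategic one. In their experiments, splitting the strategic tree in two costs much more accuracy than splitting the operational subtree in two.

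In all of these schemes, every strategic group inherits the original operational probabilities before any further splitting. Validity requires this only on average over the groups. We therefore ask: *can dissecting the operational subtree repair the loss caused by dissecting the strategic tree, and by how much?* A subproblem that knows demand will fall tends to underinvest. Giving it more of today's scarcity days discourages it from doing so.

The construction has several relatives. It can be read as an information-relaxation penalty (Brown et al., 2010) formed only by moving probability mass, or as a constrained cost partitioning (Katz and Domshlak, 2010). In linear problems, unrestricted nonanticipativity multipliers always close the gap (Rockafellar and Wets, 1976). Our question is what dissection alone can achieve, when every subproblem remains an instance of the original model with its original costs.

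The constant $1-1/e$ comes from ski rental (Karlin et al., 1994), and Chawla et al. (2020, Lemma 3.1) extended it to falling purchase prices. Our rounding argument uses a random threshold, an idea due to Goemans for prize-collecting problems (see Williamson and Shmoys, 2011, Section 5.7).

We make three contributions, which to our knowledge are new.

1. We introduce coupled dissections and characterize when they strictly improve the strategic bound, allowing integer variables. For linear problems, we characterize exactness by a convex-order condition.
2. For capacity expansion with one technology, or with several complementary ones, we prove exactness under steep shortage penalties. Without steepness, we obtain sharp ratios that do not depend on the strategic tree.
3. We show that no uncoupled dissection with strategic groups of bounded size guarantees more than $1-1/e$, even on instances where the coupled bound is exact.

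Section 2 fixes notation. Section 3 develops the bound, and Section 4 analyzes it for capacity expansion. Section 5 concludes, and the Appendix contains two deferred proofs.

## 2. Preliminaries and Background

Let $\mathcal N$ be the node set of a finite strategic tree with stages $0,\dots,H$. The parent of $n$ is $a(n)$, and $k\preceq n$ means that $k$ lies on the path from the root to $n$, including $n$ itself. A strategic scenario $s\in\mathcal S$ is a root-to-leaf path. It has probability $\pi^s>0$ under the distribution $\Pi$. Let $\mathcal S^n$ be the set of scenarios through $n$, and put $\pi_n=\Pi(\mathcal S^n)$. Node $n$ carries a finite set $\Omega_n$ of operational scenarios with probabilities $p_{n,\omega}>0$.

In the nodal formulation (2) of Micheli et al. (2026), the operational scenarios separate once the strategic decisions $x_n\in\mathbb R^d$ are fixed. Minimizing out the operational variables gives

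$$
\mathit{MHSP}=\inf_x\sum_{n\in\mathcal N}\pi_n\big(c_n(x_{a(n)},x_n)+\bar Q_n(x_n)\big),\qquad \bar Q_n=\sum_{\omega\in\Omega_n}p_{n,\omega}Q_{n,\omega},\tag{1}
$$

with $x_{a(n)}=0$ at the root. Here $Q_{n,\omega}$ is the optimal operational cost. The strategic cost $c_n$ equals $+\infty$ when a strategic constraint, including integrality, is violated. We write $I_s(x)=\sum_{n\in s}c_n(x_{a(n)},x_n)$ for the strategic cost along $s$.

We assume that all costs are nonnegative and lower semicontinuous, and that $\mathit{MHSP}<\infty$. We also assume that each $Q_{n,\omega}$ is finite, as it is when shortages are penalized rather than forbidden. The problem is called *linear* if all $c_n$ and $Q_{n,\omega}$ are polyhedral convex functions.

Fix a chain of nested partitions $\{\mathcal S_i^{(\ell)}\}_i$ of $\mathcal S$, with singletons at level $\ell=1$. The strategic bound $\mathit{MHESG}(\ell)$ averages the optimal values of (1) conditioned on the groups $\mathcal S_i^{(\ell)}$. The simultaneous bound $\mathit{MHEG}(\ell,\gamma)$ also splits each $\Omega_n$, at a level $\gamma$, and averages over independent choices of one operational subset per node. Micheli et al. (2026, Propositions 3 and 5) show that

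$$\mathit{MHEG}(\ell,\gamma)\le \mathit{MHESG}(\ell)\le \mathit{MHSP}.$$

We use two classical theorems.

- **Sion (1958).** If a real function $L(\mu,x)$ is affine in $\mu$ on a polytope, and convex and continuous in $x$ on a convex set, then $\max_\mu\inf_xL=\inf_x\max_\mu L$.
- **Strassen (1965).** For integrable random vectors, write $\Lambda\le_{\rm cx}U$ if $\mathbb Ef(\Lambda)\le\mathbb Ef(U)$ for every convex $f$. This holds if and only if $\Lambda$ and $U$ have a joint realization with $\mathbb E[U\mid\Lambda]=\Lambda$.

## 3. Lower Bounds via Coupled Dissection

### 3.1. Construction

**Dissection.** A subgroup $k$ consists of a weight $\phi_k>0$, a distribution $\Pi_k$ on $\mathcal S$, and a distribution $\mu_{k,n}$ on $\Omega_n$ at each node with $\Pi_{k,n}:=\Pi_k(\mathcal S^n)>0$. A finite family of subgroups is a *dissection* if

$$
\sum_k\phi_k\,\Pi_{k,n}\,\mu_{k,n,\omega}=\pi_np_{n,\omega}\qquad(n\in\mathcal N,\ \omega\in\Omega_n).\tag{2}
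$$

We call a dissection *uncoupled with group size $\hat g$* if it is built as follows. First write $\Pi=\sum_i\phi_i\Pi_i$, where each $\Pi_i$ is supported on at most $\hat g$ scenarios. Then set $\mu_{i,n}=p_n$. Finally, split the resulting subgroups further, if desired.

This definition allows overlapping groups and fixed scenarios, and it covers $\mathit{MHESG}$ and $\mathit{MHEG}$. It also covers the node-based scheme of Micheli et al. when its operational weights are the same at all nodes. Otherwise that scheme does not average optimal values, and we do not consider it.

**Subproblems & Bound.** Subproblem $k$ is problem (1) on the nodes with $\Pi_{k,n}>0$, with $(\Pi_{k,n},\mu_{k,n})$ in place of $(\pi_n,p_n)$. The *value* of a dissection is the $\phi$-weighted sum of the optimal values of its subproblems.

**Definition 1.** The *Multi-Horizon Coupled Group bound* $\mathit{MHCG}(\ell)$ is the largest value of a dissection with $\phi_i=\Pi(\mathcal S_i^{(\ell)})$ and $\Pi_i=\Pi(\cdot\mid\mathcal S_i^{(\ell)})$. The maximum is taken over all $\mu$ satisfying (2), which we call *couplings*.

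The value is an infimum of affine functions of $\mu$. It is therefore concave and upper semicontinuous, and the maximum is attained.

**Example 1.** A root has two equally likely children. Capacity costs 1 per unit at every node and cannot be sold. The operational cost is $(1-x)_+$ at the *growth* child and $0$ at the *decline* child. The root has two equally likely operational scenarios: *scarce*, with cost $(1-x)_+$, and *calm*, with cost $0$. Then $\mathit{MHSP}=1$. The four deterministic subproblems have the following values.

| | scarce | calm |
|---|---|---|
| growth | 1 | 1 |
| decline | 1 | 0 |

The operational, strategic and simultaneous dissections into singletons each give $3/4$. The two subproblems (growth, calm) and (decline, scarce), with weights $1/2$, satisfy (2) and give the exact value 1.

**Properties.** The coupled bounds form a monotonic chain that lies above the existing one.

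**Proposition 1.** *For all levels,*

$$\mathit{MHEG}(\ell,\gamma)\le\mathit{MHESG}(\ell)\le\mathit{MHCG}(\ell)\le\mathit{MHCG}(\ell+1)\le\mathit{MHSP}.$$

*Moreover, $\mathit{MHCG}(1)$ is the largest value of any dissection whose subgroups each contain one strategic scenario.*

*Proof.* Merge subgroups by adding their masses $\phi_k\Pi_{k,n}\mu_{k,n,\omega}$. A feasible solution of the merged subproblem restricts to a feasible solution of each part, and the weighted objectives add. Hence merging never lowers the value of a dissection.

Merging all subgroups gives the last inequality. Merging within the groups of level $\ell+1$ gives the third. The choice $\mu=p$ gives the second, and the first was recalled in Section 2. For the final claim, merge the subgroups that contain the same strategic scenario. ∎

We concentrate on $\ell=1$, since any lower estimate for $\mathit{MHCG}(1)$ holds at every level. An *anticipative plan* $x=(x^s)_{s\in\mathcal S}$ specifies, for each $s$, decisions $(x_n^s)_{n\in s}$ with $I_s(x^s)<\infty$. Put

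$$
A(x)=\sum_s\pi^sI_s(x^s),\qquad L(\mu,x)=A(x)+\sum_s\pi^s\sum_{n\in s}\sum_\omega\mu^s_{n,\omega}Q_{n,\omega}(x_n^s).
$$

Then $\mathit{MHESG}(1)=\inf_xL(p,x)$ and $\mathit{MHCG}(1)=\max_\mu\inf_xL(\mu,x)$.

By (2), a coupling specifies at each node $n$ a joint law of $(s,\omega)$ with marginals $\Pi(\cdot\mid\mathcal S^n)$ and $p_n$. Let $T_n(x)$ be the maximum of $\mathbb E\,Q_{n,\omega}(x_n^s)$ over these joint laws. This maximization is a transportation problem.

**Lemma 1.** *Let $\Phi(x)=A(x)+\sum_n\pi_nT_n(x)$. Then $\mathit{MHCG}(1)\le\inf_x\Phi(x)$, with equality for linear problems.*

*Proof.* The constraints (2) separate by node, so $\Phi(x)=\max_\mu L(\mu,x)$. The inequality is $\max\inf\le\inf\max$. For linear problems, equality follows from Sion's theorem. ∎

### 3.2. Strict Improvement and Exactness

Coupling improves the strategic bound except in a degenerate case, which can be recognized from the wait-and-see solutions. This result needs no convexity.

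**Proposition 2.** *Suppose that each $I_s$ has bounded domain and that $L(p,\cdot)$ has a unique minimizer $\bar x$. Then $\mathit{MHCG}(1)=\mathit{MHESG}(1)$ if and only if, at every node $n$, the matrix $\big(Q_{n,\omega}(\bar x_n^s)\big)_{s\in\mathcal S^n,\,\omega\in\Omega_n}$ has the form $(\alpha_s+\beta_\omega)$.*

*Proof.* Put $W=L(p,\bar x)$. The product law lies in the relative interior of the transportation polytope. A linear objective is maximal there exactly when it is constant on the polytope, that is, when its matrix has the stated form. If this holds at every node, then $\Phi(\bar x)=W$, and Lemma 1 gives equality.

Otherwise, choose a coupling $\mu$ and a number $b$ with $L(\mu,\bar x)>b>W$. By lower semicontinuity, $L(\mu,\cdot)\ge b$ on an open neighborhood of $\bar x$. Compactness of the sublevel sets and uniqueness give $\kappa>0$ such that $L(p,\cdot)\ge W+\kappa$ outside this neighborhood. Since $L\ge0$, for small $\eta>0$ we obtain

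$$\inf_xL\big((1-\eta)p+\eta\mu,x\big)\ge\min\{(1-\eta)W+\eta b,\ (1-\eta)(W+\kappa)\}>W.\qquad∎$$

An improving direction is thus found by solving one transportation problem per node.

For linear problems, the strategic loss can be removed completely when the operational marginal costs are at least as dispersed as the strategic shadow prices. The converse also holds.

**Proposition 3.** *Let the problem be linear, with optimal solution $x^*$. Then $\mathit{MHCG}(1)=\mathit{MHSP}$ if and only if there exist*

- *vectors $(\lambda_n^s)_{n\in s}\in-\partial I_s(x^*)$, for $s\in\mathcal S$, and*
- *random pairs $(\omega,U_n)$ with $\omega\sim p_n$ and $U_n\in\partial Q_{n,\omega}(x_n^*)$, for $n\in\mathcal N$,*

*such that $\Lambda_n\le_{\rm cx}U_n$ at every node, where $\Lambda_n=\lambda_n^s$ with $s\sim\Pi(\cdot\mid\mathcal S^n)$.*

Coupled subproblems are never larger than the strategic ones, and they can be much smaller.

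**Proposition 4.** *A linear problem has an optimal coupling at level 1 in which at most $|\Omega_n|+(d+1)|\mathcal S^n|$ of the numbers $\mu^s_{n,\omega}$ are positive at each node $n$.*

The strategic dissection uses $|\Omega_n||\mathcal S^n|$ operational scenarios at node $n$. Propositions 3 and 4 are proved in the Appendix.

With integer variables, coupling can also exceed the Lagrangian dual bound of Carøe and Schultz (1999).

**Example 2.** A costless root decision $x\in\{0,1,2\}$ must be kept at two equally likely children, whose costs are $|x-1|$ and $(1-|x-1|)_+$. The root has two equally likely operational scenarios with the same two costs. Then $\mathit{MHSP}=1$. Pairing each child with the opposite root cost gives $\mathit{MHCG}(1)=1$.

Now dualize the nonanticipativity of $x$ by adding $\lambda x$ and $-\lambda x$ to the two uncoupled subproblems. The first has value at most $\frac12+\lambda$, by taking $x=1$. The second has value at most $\frac12-\lambda$, by averaging $x=0$ and $x=2$. The Lagrangian bound is therefore at most $1/2$.

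## 4. Application to Capacity Expansion

### 4.1. Problem Description

Let $x_n\in\mathbb R^d_+$ be the capacity built up to node $n$. Investment is irreversible: $c_n(x',x)=C_n\cdot(x-x')$ if $x\ge x'$, and $c_n(x',x)=+\infty$ otherwise. Discounted prices may be random, but they satisfy $0\le C_n\le C_{a(n)}$. Each $Q_{n,\omega}$ is polyhedral, convex and nonincreasing. These assumptions hold throughout Section 4, so Lemma 1 holds with equality.

For a feasible plan along $s=(n_0,\dots,n_H)$, summation by parts gives

$$
I_s(x)=\sum_{t=0}^H(C_{n_t}-C_{n_{t+1}})\cdot x_{n_t},\qquad C_{n_{H+1}}:=0.\tag{3}
$$

In particular, $I_s$ is nondecreasing on feasible plans. We consider two further conditions.

**(B) Bottleneck costs.** Each cost has the form $Q_{n,\omega}(x)=\max_iQ_{n,\omega,i}(x_i)$, with nonincreasing functions $Q_{n,\omega,i}$.

**(S) Steep penalties.** Each node has a portfolio $e_n\ge0$ with $C_n\cdot e_n\le1$ such that $Q_{n,\omega}(x+\alpha e_n)\le(Q_{n,\omega}(x)-\alpha)_+$ for all $\omega$, $x\ge0$ and $\alpha\ge0$.

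Condition (B) is automatic when $d=1$. It also describes assets in series, such as a plant and the lines that connect it to the load.

Condition (S) is natural in adequacy models, where $Q_{n,\omega}$ is a penalty on unserved energy. For illustration, take daily scenarios, yearly stages and a penalty of €10,000/MWh. Adding one firm MW in every zone saves at least €3.65 million in each scenario that continues to shed load. Condition (S) holds if that capacity costs no more than this amount.

### 4.2. Exactness under Steep Penalties

**Proposition 5.** *Under (S), $\mathit{MHCG}(1)=\inf_x\Psi(x)$, where*

$$\Psi(x)=A(x)+\sum_n\pi_n\sum_\omega p_{n,\omega}\max_{s\in\mathcal S^n}Q_{n,\omega}(x_n^s).$$

*If (B) also holds, then $\mathit{MHCG}(1)=\mathit{MHSP}$, for every strategic tree.*

*Proof.* Clearly $\Phi\le\Psi$. Conversely, fix an anticipative plan $x$. Transportation duality gives numbers with $\alpha_n^s+\beta_{n,\omega}\ge Q_{n,\omega}(x_n^s)$ and

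$$\pi_nT_n(x)=\sum_{s\in\mathcal S^n}\pi^s\alpha_n^s+\pi_n\sum_\omega p_{n,\omega}\beta_{n,\omega}.$$

Shift a constant between $\alpha_n$ and $\beta_n$ so that $\min_s\alpha_n^s=0$. Then $\alpha\ge0$, and $\beta\ge0$ because $Q\ge0$.

Define $y_n^s=x_n^s+\sum_{k\preceq n}\alpha_k^se_k$. This is an anticipative plan with $I_s(y^s)\le I_s(x^s)+\sum_{n\in s}\alpha_n^s$. By monotonicity and (S),

$$Q_{n,\omega}(y_n^s)\le\big(Q_{n,\omega}(x_n^s)-\alpha_n^s\big)_+\le\beta_{n,\omega}.$$

Hence $\Psi(y)\le\Phi(x)$, and Lemma 1 proves the first claim.

Now assume (B). Given any anticipative plan $y$, let $\underline y_n=\min_{s\in\mathcal S^n}y_n^s$, taken coordinatewise. Since $\mathcal S^n\subseteq\mathcal S^{a(n)}$ and $y_n^s\ge y_{a(n)}^s$, we have $\underline y_n\ge\underline y_{a(n)}$. Thus $\underline y$ is feasible for (1).

Equation (3) gives $I_s(\underline y)\le I_s(y^s)$. Condition (B) gives $Q_{n,\omega}(\underline y_n)=\max_{s\in\mathcal S^n}Q_{n,\omega}(y_n^s)$. Therefore $\mathit{MHSP}\le\Psi(y)$, and Proposition 1 completes the proof. ∎

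### 4.3. A Sharp Ratio for General Operational Costs

Without (S), the quality of the bound depends on how unevenly the savings from capacity are spread over the operational scenarios.

**Definition 2.** A *concentration curve* is a concave, nondecreasing, piecewise linear function $h$ on $[0,1]$ with $h(0)=0$ and $h(1)=1$. Define $z^*\in(0,1)$ and $\rho(h)$ by

$$
\int_0^{z^*}\frac{dh(z)}{1-z}=1,\qquad \rho(h)=h(z^*).\tag{4}
$$

The point $z^*$ exists and is unique, because the integral increases continuously and strictly until $h$ reaches 1, and by then it exceeds 1.

An instance *has concentration $h$* if one of the following conditions holds.

**(C1)** There is one technology. At each node, the operational scenarios can be laid out on consecutive subintervals of $(0,1)$, of lengths $p_{n,\omega}$, so that

$$\int_0^z\big[Q_{n,\omega(y)}(x)-Q_{n,\omega(y)}(x')\big]\,dy\ge h(z)\big[\bar Q_n(x)-\bar Q_n(x')\big]$$

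for all $z\in[0,1]$ and $0\le x\le x'$. Here $\omega(y)$ is the scenario whose subinterval contains $y$.

**(C2)** Condition (B) holds, and $h(z)=\min\{1,z/\varepsilon\}$ for some $\varepsilon\in(0,1]$. At each node, the scenarios with nonconstant cost have total probability at most $\varepsilon$.

Condition (C1) says that the first fraction $z$ of the scenarios earns at least a share $h(z)$ of the savings from any capacity increase. Every single-technology instance satisfies it with $h(z)=z$.

**Proposition 6.** *Every instance with concentration $h$ satisfies*

$$\mathit{MHCG}(1)\ge\rho(h)\,\mathit{MHSP}.$$

*Under (C2), $\rho(h)=(1-e^{-\varepsilon})/\varepsilon\ge1-\varepsilon/2$.*

*Proof.* Fix an anticipative plan $x$. Let $X_n=x_n^s$, with $s\sim\Pi(\cdot\mid\mathcal S^n)$. For $z\in(0,1)$, define the coordinatewise quantile $q_n(z)$ by

$$q_{n,i}(z)=\min\{u:\mathbb P(X_{n,i}\le u)\ge z\}.$$

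*Step 1: the transportation cost.* We show that

$$
T_n(x)\ge\int_0^1\bar Q_n(q_n(z))\,dh(z).\tag{5}
$$

We drop the index $n$ in this step.

Under (C1), let $X$ take the values $u_1<\dots<u_J$, with cumulative probabilities $z_1<\dots<z_J=1$. Then

$$Q_\omega(X)=Q_\omega(u_J)+\sum_{j<J}\mathbf 1\{X\le u_j\}\big[Q_\omega(u_j)-Q_\omega(u_{j+1})\big].$$

Couple $X=q(y)$ with $\omega=\omega(y)$, where $y$ is uniform on $(0,1)$. The event $X\le u_j$ becomes $y\le z_j$. Hence

$$T(x)\ge\bar Q(u_J)+\sum_{j<J}h(z_j)\big[\bar Q(u_j)-\bar Q(u_{j+1})\big]=\int_0^1\bar Q(q(z))\,dh(z).$$

Under (C2), put $G_\omega(z)=\max\{b:\mathbb P(Q_\omega(X)\ge b)\ge z\}$. Let coordinate $i$ attain the maximum in (B) at the point $q(z)$. With probability at least $z$ we have $X_i\le q_i(z)$, and then $Q_\omega(X)\ge Q_\omega(q(z))$. Thus $G_\omega(z)\ge Q_\omega(q(z))$.

For each $\omega$ with nonconstant cost, choose a density $\psi_\omega(s)\in[0,1/\varepsilon]$ of mean one, concentrated on the largest values of $Q_\omega(X)$. It satisfies

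$$\mathbb E[\psi_\omega Q_\omega(X)]=\frac1\varepsilon\int_0^\varepsilon G_\omega(z)\,dz\ge\int_0^1Q_\omega(q(z))\,dh(z).$$

Set $\mu_\omega^s=p_\omega\psi_\omega(s)$ for these scenarios. For each $s$, these numbers sum to at most one. Distribute the remainder among the constant-cost scenarios in proportion to $p$. The result is a coupling, which proves (5).

*Step 2: rounding.* The plan $x_n^z=\max_{k\preceq n}q_k(z)$, taken coordinatewise, is feasible for (1). We claim that its expected investment cost is at most $A(x)/(1-z)$.

The investment cost of a plan is the sum over $i$, and the integral over $u\ge0$, of the price at the first node where coordinate $i$ exceeds $u$. This price is taken to be zero if there is no such node. It therefore suffices to compare the two plans for fixed $i$ and $u$.

Suppose that coordinate $i$ of $x^z$ first exceeds $u$ at node $n$. Then $q_{n,i}(z)>u$, so $\mathbb P(X_{n,i}>u)>1-z$. On this event, $x^s$ has bought level $u$ at $n$ or earlier, at a price of at least $C_{n,i}$. Distinct nodes $n$ of this kind have disjoint sets $\mathcal S^n$. Summing over them proves the claim.

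Since $x_n^z\ge q_n(z)$, it follows that

$$
\mathit{MHSP}\le\frac{A(x)}{1-z}+\sum_n\pi_n\bar Q_n(q_n(z)).\tag{6}
$$

*Step 3: averaging.* Integrate (6) against $dh$ over $(0,z^*)$. By (4), (5) and the nonnegativity of $\bar Q_n$,

$$h(z^*)\,\mathit{MHSP}\le A(x)+\sum_n\pi_nT_n(x)=\Phi(x).$$

Take the infimum over $x$ and apply Lemma 1. Under (C2), equation (4) gives $z^*=1-e^{-\varepsilon}<\varepsilon$, and the formula for $\rho(h)$ follows. ∎

**Remark 1.** Every instance satisfying (B) satisfies (C2) with $\varepsilon=1$, and Step 1 then uses the product law. The same proof therefore gives $\mathit{MHESG}(1)\ge(1-1/e)\mathit{MHSP}$. This recovers the ski-rental constant.

### 4.4. Worst-Case Instances

Both constructions below use the geometric duration familiar from ski rental.

**Example 3.** Fix $H\ge1$ and $\delta\in(0,1)$. The root is *active*. An active node at stage $t<H$ has an active child with probability $1-\delta$ and an inactive child with probability $\delta$. An inactive node before stage $H$ has a single inactive child.

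There is one technology, and $C_n=1$. Inactive nodes have no operational cost. At active nodes, $Q_{n,\omega}(x)=r_{n,\omega}(1-x)_+$, where $r_{n,\omega}\ge0$ has mean $\delta$ if $t<H$ and mean $1$ if $t=H$.

Since $\min_{x'\ge x}\{x'-x+(1-x')_+\}=(1-x)_+$, backward induction shows that the cost-to-go at an active node entered with capacity $x$ is $(1-x)_+$. Hence $\mathit{MHSP}=1$.

**Proposition 7.** *For every concentration curve $h$, the infimum of $\mathit{MHCG}(1)/\mathit{MHSP}$ over instances satisfying (C1) is $\rho(h)$. For every $\varepsilon\in(0,1]$, the infimum over instances satisfying (C2) is $(1-e^{-\varepsilon})/\varepsilon$.*

*Proof.* In Example 3, give each active node one operational scenario for each linear piece of $h$. Its probability is the length of the piece, and $r_{n,\omega}$ is the slope multiplied by the prescribed mean. Then (C1) holds, and so does (C2) if $h(z)=\min\{1,z/\varepsilon\}$. Choose $\delta$ so that $w:=(1-\delta)^H=1-z^*$.

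Let $x^\circ$ build one unit at the root in the scenario that stays active throughout, and nothing in the other scenarios. Then $A(x^\circ)=w$. At the active node of stage $t$, capacity is absent with conditional probability $z_t=1-(1-\delta)^{H-t}$.

An optimal transportation plan assigns the largest values of $r_{n,\omega}$ to this event. Thus $T_n(x^\circ)=\delta h(z_t)$ at active nodes with $t<H$, and $T_n(x^\circ)=0$ elsewhere. Since $(1-\delta)^t=w/(1-z_t)$,

$$\Phi(x^\circ)=w+w\sum_{t=0}^{H-1}h(z_t)\left(\frac1{1-z_t}-\frac1{1-z_{t+1}}\right).$$

The points $z^*=z_0>\dots>z_H=0$ have mesh tending to zero as $H\to\infty$. Integration by parts and (4) give

$$\Phi(x^\circ)\to w+w\int_0^{z^*}\frac{h(z)}{(1-z)^2}\,dz=w+w\left(\frac{h(z^*)}{w}-1\right)=\rho(h).$$

Lemma 1 and Proposition 6 complete the proof. ∎

Enlarging or optimizing the strategic groups does not provide the same guarantees.

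**Proposition 8.** *For every $\hat g\ge1$ and $\eta>0$, there is a single-technology instance satisfying (S) on which every uncoupled dissection with group size $\hat g$ has value at most $(1-1/e+\eta)\mathit{MHSP}$. On this instance, $\mathit{MHCG}(1)=\mathit{MHSP}$.*

*Proof.* Take Example 3 with $\delta=1/(H+1)$ and $r_{n,\omega}\in\{0,1\}$. Concatenate $K\ge2$ epochs by attaching a new copy of the tree below every leaf of the preceding epoch. In epoch $k=1,\dots,K$, set

$$C_n=K^{-k},\qquad Q_{n,\omega}(x)=r_{n,\omega}(1-K^{-k}x)_+.$$

Condition (S) holds with $e_n=K^k$, so Proposition 5 gives $\mathit{MHCG}(1)=\mathit{MHSP}$.

We first bound $\mathit{MHSP}$ from below. For a feasible plan, let $x_{(k)}$ be the capacity at the end of epoch $k$. By (3), the investment cost is at least $(1-1/K)\sum_kK^{-k}x_{(k)}$. On each copy in epoch $k$, the plan $K^{-k}x$ is feasible for Example 3. There it has investment cost $K^{-k}x_{(k)}$ and the same operational cost, so its expected total cost is at least 1. Hence $\mathit{MHSP}\ge K-1$.

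Next consider a group $\Pi_i$ with support $G$, where $|G|\le\hat g$, and with the original operational probabilities. At the first node $n$ of epoch $k$, predict whether the epoch will stay active throughout, by a majority vote of $G\cap\mathcal S^n$. If the prediction is yes, raise capacity to $K^k$. Otherwise, do not invest during this epoch. This plan is feasible for the subproblem.

Each wrong prediction at least halves the number of scenarios in $G$ that agree with the observed history. So there are at most $\log_2\hat g$ wrong predictions along any $s\in G$.

An epoch always costs at most 2. With a correct prediction it costs at most $b_k(s)$, where $b_k(s)$ is 1 if the epoch stays active, and is otherwise $\delta$ times the number of its active nodes on $s$. With $w=(1-\delta)^H$,

$$\mathbb E_\Pi b_k=w+\sum_{t=0}^{H-1}\delta\big((1-\delta)^t-w\big)=1-\Big(\frac H{H+1}\Big)^{H+1}.$$

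Recall that $\sum_i\phi_i\Pi_i=\Pi$ and that further splitting cannot raise the value. The dissection therefore has value at most

$$K\left(1-\Big(\frac H{H+1}\Big)^{H+1}\right)+2\log_2\hat g.$$

Divide by $K-1$, and take $H$ and $K$ large. ∎

These estimates use only the means of $r_{n,\omega}$. The limit $1-1/e$ therefore also applies to uncoupled dissections under (C1) and (C2). Table 1 collects the results.

| Bound | Instances | Infimum of bound$/\mathit{MHSP}$ |
|---|---|---|
| Best uncoupled, any fixed group size | each class below | $1-1/e$ |
| $\mathit{MHCG}(1)$ | (C1) | $\rho(h)$ |
| $\mathit{MHCG}(1)$ | (C2) | $(1-e^{-\varepsilon})/\varepsilon$ |
| $\mathit{MHCG}(1)$ | (B) and (S) | $1$ |

*Table 1. Worst-case ratios for capacity expansion. Under (C2) with $\varepsilon=0.1$, coupling reduces the worst-case gap from 36.8% to 4.8%.*

**Remark 2.** Exactness can fail without (B). Take two technologies with unit prices, a root and two equally likely children. The root cost is $(1-x_1-x_2)_+$ with probability $1/2$, and zero otherwise. The children have costs $(1-x_1)_+$ and $(1-x_2)_+$.

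Condition (S) holds and $\mathit{MHSP}=3/2$. An anticipative plan that builds, at the root, the technology its child will need has $\Phi=1$. No operational scenario at the root distinguishes the two technologies, so coupling cannot penalize foresight about the choice between them.

## 5. Conclusions

Operational dissection can offset the loss from strategic dissection when operational scenarios are assigned according to the strategic future. This needs no additional or larger subproblems. For the capacity expansion models of Section 4, it raises the worst-case ratio from $1-1/e$ to $\rho(h)$. It closes the gap entirely under steep bottleneck costs.

The guarantees concern an optimal coupling. Finding one is a concave maximization problem in which every feasible point gives a valid bound, but we have not analyzed its running time or tested it numerically.

Full generation and transmission models contain substitutable technologies. Section 3 applies to them once shortages are penalized, but the ratios in Table 1 need not. A natural next question is how the ratio depends on the extent to which operational scenarios distinguish between substitutes.

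## Appendix. Proofs of Propositions 3 and 4

In a linear problem, every subproblem is a feasible linear program that is bounded below, so it has an optimal solution. The functions $Q_{n,\omega}$ are finite and convex, so the subdifferential sum rule applies. An anticipative plan $x$ therefore minimizes $L(\mu,\cdot)$ if and only if there are subgradients $u^s_{n,\omega}\in\partial Q_{n,\omega}(x_n^s)$ with

$$
\Big(\sum_\omega\mu^s_{n,\omega}u^s_{n,\omega}\Big)_{n\in s}\in-\partial I_s(x^s)\qquad(s\in\mathcal S).\tag{7}
$$

*Proof of Proposition 3.* Regard $x^*$ as an anticipative plan. By (2), $L(\mu,x^*)=\mathit{MHSP}$ for every coupling. Hence $\mathit{MHCG}(1)=\mathit{MHSP}$ if and only if (7) holds at $x^*$ for some coupling.

Suppose that it does. Put $\lambda_n^s=\sum_\omega\mu^s_{n,\omega}u^s_{n,\omega}$. Draw $(s,\omega)$ from the coupling at $n$, and put $U_n=u^s_{n,\omega}$. Then $\mathbb E[U_n\mid s]=\lambda_n^s$, and Jensen's inequality gives $\Lambda_n\le_{\rm cx}U_n$.

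Conversely, suppose that $\Lambda_n\le_{\rm cx}U_n$ at every node. Take the joint law given by Strassen's theorem. Draw $s\sim\Pi(\cdot\mid\mathcal S^n)$, then draw $U_n$ conditionally on $\Lambda_n=\lambda_n^s$. Finally, draw $\omega$ conditionally on $U_n$, according to the law of the given pair $(\omega,U_n)$.

Then $\omega\sim p_n$, $U_n\in\partial Q_{n,\omega}(x_n^*)$ almost surely, and $\mathbb E[U_n\mid s]=\lambda_n^s$. Set

$$\mu^s_{n,\omega}=\mathbb P(\omega\mid s),\qquad u^s_{n,\omega}=\mathbb E[U_n\mid s,\omega],$$

choosing any subgradient when $\mu^s_{n,\omega}=0$. Subdifferentials are closed and convex, so $u^s_{n,\omega}\in\partial Q_{n,\omega}(x_n^*)$. Thus $\mu$ is a coupling that satisfies (7) at $x^*$. ∎

*Proof of Proposition 4.* Fix an optimal coupling $\mu$, a minimizer $x$ of $L(\mu,\cdot)$, and subgradients satisfying (7). Let $\mathcal P$ be the polytope of couplings $\nu$ such that

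$$\sum_\omega\nu^s_{n,\omega}u^s_{n,\omega}=\sum_\omega\mu^s_{n,\omega}u^s_{n,\omega}\qquad(s\in\mathcal S,\ n\in s).$$

Every $\nu\in\mathcal P$ satisfies (7). Its value is therefore $L(\nu,x)$, which is affine in $\nu$. Since $\mu\in\mathcal P$, some vertex of $\mathcal P$ is an optimal coupling.

The polytope $\mathcal P$ is a product over the nodes. Its factor at $n$ is defined by nonnegativity, the $|\Omega_n|$ equations (2), $|\mathcal S^n|$ normalizations, and $d|\mathcal S^n|$ further equations. A vertex of this factor has at most $|\Omega_n|+(d+1)|\mathcal S^n|$ positive coordinates. ∎
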